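# STOCHASTIC CONVEX PROGRAMMING: GENERIC UNIQUENESS AND CONVERGENCE OF PRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multistage stochastic convex programs with compact, finite-dimensional decision sets and almost sure inequality constraints are considered, without any assumption of relatively complete recourse. Their $\mathscr L^1$ duals may have no solution. It is shown that a typical strictly feasible problem nevertheless has a unique limiting price system: outside a set of arbitrarily small measure, every dual maximizing sequence converges to it in norm, and it is both a Kuhn–Tucker multiplier and, up to sign, the Fréchet derivative of the optimal value. This holds for all right-hand sides outside a σ-porous set, by a theorem valid for every weak\* lower semicontinuous convex function on $\mathscr L^\infty$ of a finite measure. When the information is generated by random vectors, it also holds almost surely under an explicit random perturbation, with error $O(\sqrt\epsilon)$ in probability at duality gap $\epsilon$. Finally, for strictly feasible problems whose costs and right-hand sides carry independent disturbances with densities, and for almost all first-stage data, the dual has a solution if and only if an optimal policy leaves strictly feasible recourse at every stage.

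**1. Introduction.** Decisions are taken in $T$ stages. The information available at stage $t$ is a σ-field $\Sigma_t$ in a probability space $(S,\Sigma,\sigma)$, with $\Sigma_1\subset\cdots\subset\Sigma_T$. A *policy* $x=(x_1,\dots,x_T)$ consists of $\Sigma_t$-measurable functions $x_t:S\to C_t\subset R^{n_t}$; we write $x^t=(x_1,\dots,x_t)$. The problem $\mathbf P(u)$ is to find a policy which satisfies, almost surely,

$$f_t(s,x^t(s))\le u_t(s)\in R^{m_t},\qquad t=1,\dots,T,\tag{1.1}$$

and minimizes

$$c(x)=\mathbb E\, f_0(s,x(s)).\tag{1.2}$$

The sets $C_t$ are nonempty, compact and convex. The function $f_0$ and the components of the $f_t$ are everywhere finite and convex in the decisions. For fixed decisions, $f_0$ is summable and $f_t$ is bounded and $\Sigma_t$-measurable. By convexity these bounds are uniform on compact sets of decisions. For $T=2$ and trivial $\Sigma_1$, this is the bounded model of Rockafellar and Wets [13].

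Let $(\Omega,\mu)$ be the disjoint union of the spaces $(S,\Sigma_t,\sigma)$, with one copy for each scalar constraint $(t,i)$. The right-hand side $u$ and the left-hand side $f(x)$ of (1.1) are regarded as elements of $U=\mathscr L^\infty(\Omega)$. This space is paired with $Y=\mathscr L^1(\Omega)$ by $\langle u,y\rangle=\int uy\,d\mu$. Put

$$g(y)=\inf_x\{c(x)+\langle f(x),y\rangle\}\ \text{ if } y\ge0,\qquad g(y)=-\infty\ \text{ otherwise},$$

the infimum being over all policies. The function $g$ is concave, weakly upper semicontinuous, and norm continuous on the positive cone. The dual problem $\mathbf D(u)$ is to maximize $g(y)-\langle u,y\rangle$ over $Y$.

The policies form a weakly compact convex subset of $\mathscr L^2$, on which the Lagrangian is convex and lower semicontinuous for each $y\ge0$. The minimax theorem [6] therefore gives, as in [13, Theorem 3],

$$\min\mathbf P(u)=\varphi(u):=\sup_{y\in Y}\{g(y)-\langle u,y\rangle\}.\tag{1.3}$$

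Let $U_0$ be the norm interior of the set where $\varphi$ is finite. Thus $u\in U_0$ if and only if $\mathbf P(u)$ is *strictly feasible*: some policy has $f(x)\le u-\delta$ for a constant $\delta>0$.

A solution of $\mathbf D(u)$ is an equilibrium price system, and it yields Kuhn–Tucker conditions. In [13] the right-hand sides admitting a solution are shown to be dense among the feasible ones, and attainment is for that reason described as typical. But these right-hand sides may fill only a meager part of a ball, and one of probability zero under random perturbation (§6). We ask what is true of a typical problem in these stronger senses. The answer is the following property.

**DEFINITION.** For $u\in U_0$, the problem $\mathbf D(u)$ is *almost well posed* if there is $\bar y\in Y$ such that:

(i) for each $\eta>0$ there is a set $E\subset\Omega$ with $\mu(\Omega\setminus E)<\eta$ for which

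$$\int_E|y^k-\bar y|\,d\mu\to0\quad\text{for every maximizing sequence }(y^k);\tag{1.4}$$

(ii) $\int y^k\,d\mu$ converges for every maximizing sequence.

A set $E$ satisfying (1.4) is *admissible*, and $\bar y$ is the *limiting price system*.

In §2 we show that on admissible sets $\bar y$ measures marginal values and can replace the constraints. Theorem 1 says that $\mathbf D(u)$ is almost well posed for all $u\in U_0$ outside a σ-porous set. Its proof uses nothing about $g$, so it applies equally to infinite-horizon or continuous-time problems whose value has the form (1.3).

Theorem 2 concerns information generated by random vectors. It gives the same conclusion, with a sharp rate, for almost every strictly feasible problem in an explicit random family. If the observations after the first stage have nonatomic conditional distributions, the family consists of polynomial perturbations of bounded degree.

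Theorem 3 decides when the dual supremum is attained, for problems with suitable independent disturbances and almost all first-stage data. It is a converse, in that setting, to the classical theorems on relatively complete recourse.

Earlier work on these problems is mainly about existence. Summable multipliers exist under strict feasibility together with recourse conditions [15], [17]; see [11] for the present form of the theory. Under strict feasibility alone, multipliers exist in $(\mathscr L^\infty)^*$ [14]. Evstigneev and Flåm [5] obtain summable limits from subsequences of approximate multipliers by the biting lemma. These methods already supply some function satisfying inequality (2.4) below on large sets. They do not give uniqueness, convergence of whole sequences, or differentiability.

The classical theorems on generic differentiability and well-posedness [1], [4], [12] do not apply to $\mathscr L^\infty$: for nonatomic $\mu$, the essential supremum is nowhere Gâteaux differentiable. The results of [7] give generic Fréchet differentiability, but assume that multipliers exist on a residual set. Our proof of Theorem 1 adapts Asplund's method [1]. The rotund dual norm is replaced by a strictly convex integral of linear growth, a device related to [18]. Porous exceptional sets go back to [12], and Theorem 2 is a prevalence statement in the sense of [9]. Theorem 3 combines the generic nondegeneracy theorem of Drusvyatskiy and Lewis [3] with the smoothing effect of densities, familiar from linear recourse problems [10].

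**2. Limiting prices and the Kuhn–Tucker conditions.** Until the corollary below, $(\Omega,\mu)$ may be any finite measure space and $g:Y\to[-\infty,\infty)$ any function not identically $-\infty$, with $\varphi$ the supremum in (1.3). Let

$$M(u,\epsilon)=\{y\mid g(y)-\langle u,y\rangle\ge\varphi(u)-\epsilon\},\qquad \Delta(u,h)=\varphi(u+h)+\varphi(u-h)-2\varphi(u).$$

For $y,y'\in M(u,\epsilon)$ and $h\in U$,

$$\varphi(u+h)\ge\varphi(u)-\epsilon-\langle h,y\rangle.\tag{2.1}$$

Adding the same inequality for $-h$ and $y'$ gives

$$\langle h,y'-y\rangle\le2\epsilon+\Delta(u,h).\tag{2.2}$$

Being convex and lower semicontinuous on a Banach space, $\varphi$ is continuous on $U_0$. It follows from (2.1) that the sets $M(u',1)$ are uniformly bounded in $Y$ for $u'$ near any point of $U_0$.

**PROPOSITION 1.** *Let $u\in U_0$. Suppose that for each $\eta>0$ there are $\epsilon>0$ and a set $E$ with $\mu(\Omega\setminus E)<\eta$ such that*

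$$\int_E|y-y'|\,d\mu+\Big|\int(y-y')\,d\mu\Big|<\eta\quad\text{for all }y,y'\in M(u,\epsilon).\tag{2.3}$$

*Then $\mathbf D(u)$ is almost well posed.*

*Proof.* Let $E_j$ correspond to $\eta=2^{-j}$, and put $G_i=\bigcap_{j\ge i}E_j$. These sets increase, and $\mu(\Omega\setminus G_i)\le2^{1-i}$. Every maximizing sequence is Cauchy in $\mathscr L^1(G_i)$, and its integrals over $\Omega$ are Cauchy. Interlacing two sequences shows that the limits do not depend on the sequence. The limits on the sets $G_i$ fit together to form a function $\bar y$, which is summable because $M(u,1)$ is bounded.

**PROPOSITION 2.** *Let $\mathbf D(u)$ be almost well posed and $E$ admissible. For $h\in U$ vanishing outside $E$,*

$$\varphi(u+h)\ge\varphi(u)-\langle h,\bar y\rangle,\tag{2.4}$$

$$\varphi(u+h)=\varphi(u)-\langle h,\bar y\rangle+o(\|h\|_\infty).\tag{2.5}$$

*Proof.* Letting $\epsilon\downarrow0$ in (2.1) gives (2.4). For small $h\ne0$, choose $y_h\in M(u+h,\|h\|_\infty^2)$. Then

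$$\varphi(u)\ge g(y_h)-\langle u,y_h\rangle\ge\varphi(u+h)-\|h\|_\infty^2+\langle h,y_h\rangle.$$

The $y_h$ are bounded, so the last expression tends to $\varphi(u)$ as $h\to0$. Hence $y_h\to\bar y$ in $\mathscr L^1(E)$, and $\langle h,y_h\rangle=\langle h,\bar y\rangle+o(\|h\|_\infty)$. The same display now supplies the upper bound in (2.5).

We return to the stochastic program.

**COROLLARY.** *Let $\mathbf D(u)$ be almost well posed and $E$ admissible. A feasible policy $x$ solves $\mathbf P(u)$ if and only if $\bar y\,(f(x)-u)=0$ almost everywhere on $E$ and $x$ minimizes*

$$c(x')+\int_E\bar y\,(f(x')-u)\,d\mu\tag{2.6}$$

*among the policies $x'$ satisfying the constraints outside $E$. No other nonnegative summable function on $E$ has this property.*

*Proof.* Any such $x'$ is feasible for $u+h$, where $h=(f(x')-u)1_E$. By (2.4), the quantity (2.6) is at least $\varphi(u)$. For an optimal $x$ the first term equals $\varphi(u)$ and the integrand is nonpositive, so both conditions hold. Conversely, the conditions give $c(x)\le c(x')$ for every feasible $x'$.

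Any other nonnegative multiplier with the stated property satisfies (2.4), and so equals $\bar y$ on $E$ by (2.5).

Whether the exceptional set can be dispensed with depends on one number.

**PROPOSITION 3.** *Let $\mathbf D(u)$ be almost well posed, and put $\kappa=\lim\|y^k\|_1-\|\bar y\|_1$, where $(y^k)$ is any maximizing sequence. Then $\|y^k-\bar y\|_1\to\kappa$, and the following are equivalent:*

(a) *$\mathbf D(u)$ has a solution (necessarily $\bar y$);*

(b) *$\kappa=0$;*

(c) *$\varphi$ is Fréchet differentiable at $u$.*

*Proof.* For large $k$ we have $y^k\ge0$, so

$$\|y^k-\bar y\|_1=\|y^k\|_1-\|\bar y\|_1+2\int(\bar y-y^k)^+d\mu.$$

The last integral tends to zero by dominated convergence. A solution gives a constant maximizing sequence, so (a) implies (b). Under (b) the set $\Omega$ is admissible, and (2.5) gives (c).

Under (c), taking the supremum of (2.2) over $\|h\|_\infty=r$ yields $r\|y'-y\|_1\le2\epsilon+o(r)$. Maximizing sequences are then Cauchy in $Y$, and their limit solves $\mathbf D(u)$.

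**3. Perturbations typical in category.** A set $Z\subset U$ is *porous* if there are $c,\rho_0>0$ such that every ball centered in $Z$, of radius $\rho\le\rho_0$, contains a ball of radius $c\rho$ disjoint from $Z$. A countable union of porous sets is *σ-porous*. Such a set is meager.

**THEOREM 1.** *Let $(\Omega,\mu)$ be a finite measure space, and let $g:Y\to[-\infty,\infty)$ be any function not identically $-\infty$. The points $u\in U_0$ at which $\mathbf D(u)$ is not almost well posed form a σ-porous set.*

*Proof.* For a positive integer $\ell$, let $U_\ell$ be the set of $u\in U_0$ such that, whenever $\|u'-u\|_\infty\le1/\ell$, the value $\varphi(u')$ is finite and all members of $M(u',1)$ have norm at most $\ell$. These sets cover $U_0$. Let $Z(\ell,\eta)$ consist of the points of $U_\ell$ at which the hypothesis of Proposition 1 fails for the given $\eta$. It suffices to prove that $Z(\ell,\eta)$ is porous.

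Put $\psi(t)=|t|-\log(1+|t|)$, so that $|\psi'|<1$ and $\psi''(t)=(1+|t|)^{-2}$. For $\|y\|_1\le\ell$ define

$$H(y)=\int\psi(y)\,d\mu+\tfrac12\Big(\int y\,d\mu\Big)^2,\qquad h_y=\psi'(y)+\int y\,d\mu.$$

Then $0\le H(y)\le2\ell^2$ and $\|h_y\|_\infty\le2\ell$. Write

$$R(y',y)=H(y')-H(y)-\langle h_y,y'-y\rangle,\qquad z=\frac{|y'-y|}{1+|y|}.$$

Since $\psi''(y+t)\ge(1+|y|+|t|)^{-2}$, Taylor's formula with integral remainder gives

$$R(y',y)\ge\int\psi(z)\,d\mu+\tfrac12\Big(\int(y'-y)\,d\mu\Big)^2.$$

From $\log(1+z)\le2(\sqrt{1+z}-1)$ we get $\psi(z)\ge(\sqrt{1+z}-1)^2$, and therefore $z\le2\sqrt{\psi(z)}+\psi(z)$.

The set $E_y=\{|y|\le2\ell/\eta\}$ has complement of measure at most $\eta/2$. If $R(y',y)\le\gamma$, then

$$\int_{E_y}|y'-y|\,d\mu+\Big|\int(y'-y)\,d\mu\Big|\le\Big(1+\frac{2\ell}\eta\Big)\big(2\sqrt{\gamma\mu(\Omega)}+\gamma\big)+\sqrt{2\gamma}.\tag{3.1}$$

Fix $\gamma>0$ making the right side less than $\eta/2$, and fix an integer $k\ge(2\ell^2+2\ell+3)/\gamma$. Both depend only on $\ell$, $\eta$ and $\mu(\Omega)$.

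Now take $u_0\in U_\ell$ and $0<\rho\le1/\ell$. Set $r=\rho/(4k\ell)$ and $\epsilon=r/k$. For $j=0,\dots,k$, let $B_j$ be the closed ball about $u_0$ of radius $j\rho/k$, and put

$$H_j=\sup\{H(y)\mid y\in M(u,\epsilon),\ u\in B_j\}.$$

These numbers are nondecreasing and lie in $[0,2\ell^2]$. Hence $H_{j+1}-H_j\le2\ell^2/k$ for some $j<k$. For this $j$, choose $u\in B_j$ and $y\in M(u,\epsilon)$ with $H(y)\ge H_j-1/k$.

Let $B'$ be the ball of radius $r/k$ about $u-rh_y$. It lies in $B_{j+1}$, because $2\ell r+r/k\le\rho/k$. Consider $u'\in B'$ and $y'\in M(u',\epsilon)$. Comparing $y$ with $y'$ in each of the two dual problems and adding, we find

$$\langle u'-u,\,y'-y\rangle\le2\epsilon.$$

Since $\|u'-u+rh_y\|_\infty\le r/k$ and $\|y'-y\|_1\le2\ell$, it follows that

$$-\langle h_y,y'-y\rangle\le(2+2\ell)/k.$$

Also $H(y')-H(y)\le(2\ell^2+1)/k$. Thus $R(y',y)\le\gamma$.

By (3.1) and the triangle inequality, (2.3) holds at every $u'\in B'$ with $E=E_y$. So $B'$ misses $Z(\ell,\eta)$, and its radius is $\rho/(4k^2\ell)$. This proves porosity.

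**COROLLARY.** *Let $\varphi$ be a proper, weak\* lower semicontinuous convex function on $\mathscr L^\infty(\Omega)$, with $\mu$ finite. Every interior point $u$ of its domain, apart from a σ-porous set, has the following property. For each $\eta>0$ there is a set $E$ with $\mu(\Omega\setminus E)<\eta$ such that $\varphi$ is Fréchet differentiable at $u$ along the subspace $\mathscr L^\infty(E)$, with summable derivative.*

*Proof.* The function has the form (1.3) with $g(y)=-\varphi^*(-y)$. Apply Theorem 1 and Proposition 2.

**4. Random perturbations.** We now use the finite dimension of the decisions. Put $N_\tau=n_1+\cdots+n_{\tau-1}$, with $N_1=0$, and let $\Sigma_0$ be trivial.

The decisions before stage $\tau$ have only $N_\tau$ degrees of freedom. Among any $N_\tau+1$ perturbations, some combination can therefore be absorbed without changing those decisions. The sign of that combination can then be chosen freely at stage $\tau$.

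**PROPOSITION 4.** *Let $N=N_\tau$ and $u\in U_0$. Let $h_0,\dots,h_N\in U$ vanish on the constraints of the stages before $\tau$, and suppose $\Delta(u,h_j)\le\Delta<\infty$ for all $j$. There are $\Sigma_{\tau-1}$-measurable functions $\lambda_0,\dots,\lambda_N$, with $\max_j|\lambda_j|=1$, such that*

$$\Big\langle w\sum_j\lambda_jh_j,\ y'-y\Big\rangle\le(N+1)(2\epsilon+\Delta)\tag{4.1}$$

*for every $\Sigma_\tau$-measurable $w:S\to[-1,1]$, every $\epsilon>0$ and all $y,y'\in M(u,\epsilon)$.*

*Proof.* Let $x^{j\pm}$ solve $\mathbf P(u\pm h_j)$. Let $d_j(s)\in R^N$ consist of the first $\tau-1$ stages of $x^{j+}(s)-x^{j-}(s)$. These $N+1$ vectors are linearly dependent. Gaussian elimination gives a $\Sigma_{\tau-1}$-measurable $\lambda$ with $\max_j|\lambda_j|=1$ and $\sum_j\lambda_jd_j=0$. For $\tau=1$ take $\lambda_0=1$. Define

$$x^w=\frac1{2(N+1)}\sum_{j=0}^N\big[(1+w\lambda_j)x^{j+}+(1-w\lambda_j)x^{j-}\big].$$

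In the stages before $\tau$ the terms containing $w$ cancel. From stage $\tau$ on, $w$ and $\lambda$ are known. Since $x^w(s)$ is a convex combination of the points $x^{j\pm}(s)$, it follows that $x^w$ is a policy.

By convexity, $x^{\pm w}$ is feasible for $u\pm h$, where $h=(N+1)^{-1}w\sum_j\lambda_jh_j$. Apply the convexity of $f_0(s,\cdot)$ to $x^w$ and $x^{-w}$ and add. The terms containing $w$ cancel again, leaving

$$c(x^w)+c(x^{-w})\le\frac1{N+1}\sum_j\big[\varphi(u+h_j)+\varphi(u-h_j)\big]\le2\varphi(u)+\Delta.$$

Thus $\Delta(u,h)\le\Delta$, and (2.2) gives (4.1).

For the rest of this section, assume that $\Sigma_t$ is generated by observations $s_1,\dots,s_t$ with values in $[0,1]$. Random vectors, or elements of any standard Borel space, can be coded in this way.

For $t\ge2$, let $\nu_t$ be the conditional distribution of $s_t$ given $\Sigma_{t-1}$. Number its atoms in order of decreasing mass, breaking ties by position. The $i$th atom is a Borel function of the earlier observations. Put $I_t=i$ if $s_t$ is the $i$th atom, and $I_t=0$ if $s_t$ is not an atom.

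Partition the copy of $S$ belonging to a constraint of stage $t$ as follows. Let $\tau$ be the last index in $\{2,\dots,t\}$ with $I_\tau=0$, or $\tau=1$ if there is none. A *cell* is a set of positive measure on which $\tau$ and $I_{\tau+1},\dots,I_t$ take prescribed values.

Countably many cells cover almost all of $\Omega$. On a cell, $s_{\tau+1},\dots,s_t$ are Borel functions of $s_1,\dots,s_\tau$. Hence every $\Sigma_t$-measurable function agrees on the cell with a $\Sigma_\tau$-measurable one.

The *test functions* are the constant $1$ and, for each cell $B$ with its index $\tau$, the functions

$$1_B\,s_\tau^{\,j},\qquad j=0,\dots,N_\tau.\tag{4.2}$$

List them as $e_1,e_2,\dots$. They do not depend on the costs, the constraint functions or the sets $C_t$.

**THEOREM 2.** *Suppose the information is generated by observations as above. Let $u^0\in U$, and let $\xi_1,\xi_2,\dots$ be independent real random variables with densities, such that $\sum|\xi_i|<\infty$ almost surely. With probability one, $u=u^0+\sum\xi_ie_i$ has the following property.*

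*If $\mathbf P(u)$ is strictly feasible, then $\mathbf D(u)$ is almost well posed. Moreover, for each $\eta>0$ there is $K=K(u,\eta)$ such that, for every sufficiently small $\epsilon>0$, some set $E_\epsilon$ with $\mu(\Omega\setminus E_\epsilon)<\eta$ satisfies*

$$\int_{E_\epsilon}|y-\bar y|\,d\mu\le K\sqrt\epsilon\quad\text{for all }y\in M(u,\epsilon).\tag{4.3}$$

Here the $\xi_i$ are drawn once, before the problem is posed.

*Proof.* A finite convex function on an interval has a second-order expansion at almost every point. Apply this to $\varphi$ as a function of $\xi_i$, with the other coefficients fixed. By Fubini's theorem, with probability one either $u\notin U_0$ or

$$\Delta(u,re_i)=O(r^2)\quad\text{as }r\to0,\quad\text{for every }i.\tag{4.4}$$

Fix $u\in U_0$ satisfying (4.4).

Consider a cell $B$ with index $\tau$. Apply Proposition 4 to the functions (4.2) multiplied by $\sqrt\epsilon$, and put $p=\sum_j\lambda_js_\tau^j$. This function depends on $\epsilon$ but not on $y,y'$. We may choose $w$ to agree on $B$ with the sign of $p\,(y'-y)$. For small $\epsilon$, (4.1) and (4.4) then give

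$$\int_B|p|\,|y'-y|\,d\mu\le K_B\sqrt\epsilon\quad\text{for all }y,y'\in M(u,\epsilon),\tag{4.5}$$

with $K_B$ independent of $\epsilon$.

We claim that $\mu(B\cap\{|p|<\gamma\})\to0$ as $\gamma\downarrow0$, uniformly in $\epsilon$. If $\tau=1$, then $|p|=1$ and there is nothing to prove. Otherwise $I_\tau=0$ on $B$. The coefficients of $p$ are $\Sigma_{\tau-1}$-measurable, so

$$\mu(B\cap\{|p|<\gamma\})\le\mathbb E\ \sup_q\ \nu_\tau^c\{|q|<\gamma\}.\tag{4.6}$$

Here $\nu_\tau^c$ is the nonatomic part of $\nu_\tau$, and $q$ ranges over the polynomials of degree at most $N_\tau$ whose largest coefficient in modulus has modulus one. The supremum is measurable, since a countable dense set of $q$ suffices.

For a fixed nonatomic measure, this supremum tends to zero with $\gamma$. Otherwise compactness would produce a nonzero polynomial whose zero set has positive measure. Dominated convergence in (4.6) proves the claim.

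Given $\eta$, choose finitely many cells covering $\Omega$ except for measure less than $\eta/2$. Choose $\gamma$ so that removing the sets $\{|p|<\gamma\}$ from these cells removes measure less than $\eta/2$, whatever $\epsilon$ may be. Let $E_\epsilon$ be what remains. By (4.5),

$$\int_{E_\epsilon}|y'-y|\,d\mu\le K\sqrt\epsilon\quad\text{for all }y,y'\in M(u,\epsilon).$$

In addition, (2.2) with $h=\pm\sqrt\epsilon$ and (4.4) give $|\int(y'-y)\,d\mu|=O(\sqrt\epsilon)$. Proposition 1 therefore applies. Finally, let $y'$ run through a maximizing sequence and use Fatou's lemma to obtain (4.3).

**COROLLARY 1.** *Suppose $\nu_2,\dots,\nu_T$ are almost surely nonatomic. Add to the right-hand side of each constraint of stage $t$ a polynomial in $s_t$ of degree at most $N_t$. For Lebesgue almost every choice of coefficients, either the problem is infeasible, or it is strictly feasible and both conclusions of Theorem 2 hold.*

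*Proof.* Each constraint now has a single cell, with $\tau=t$, so the test functions span exactly these perturbations. Apply Theorem 2 with Gaussian $\xi_i$. The feasible coefficients form a convex set, whose boundary is null. Its interior points give strictly feasible problems, because the constants are among the perturbations.

The results apply to any method that generates a maximizing sequence. For example, the exact method of multipliers is the iteration

$$y^{k+1}=\operatorname*{argmax}_{y\in\mathscr L^2(\Omega)}\big\{g(y)-\langle u,y\rangle-\tfrac12\|y-y^k\|_2^2\big\}.$$

**COROLLARY 2.** *For every strictly feasible $u$ that is not exceptional in Theorem 1, or not exceptional in Theorem 2, these iterates converge in measure to $\bar y$. This holds from any starting point in $\mathscr L^2$, whether or not $\mathbf D(u)$ has a solution.*

*Proof.* In a Hilbert space, the values along a proximal sequence with constant step converge to the optimal value, even if it is not attained [8]. The suprema over $\mathscr L^2$ and $Y$ coincide, by the continuity of $g$ on the positive cone. So $(y^k)$ is a maximizing sequence.

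**5. Attainment of the dual supremum.** A feasible policy $x$ has *strictly feasible recourse* if, for each $t<T$, there are a policy $x'$ and a $\Sigma_t$-measurable function $r_t>0$ such that, almost surely,

$$(x')^t=x^t,\qquad f_\tau(s,(x')^\tau)\le u_\tau-r_t\quad\text{for }\tau>t.\tag{5.1}$$

Scalars are added to vectors componentwise. The margin $r_t$ must be known at stage $t$, but it need not be bounded away from zero. Below, $|y_t|$ denotes the sum of the absolute values of the stage-$t$ components of $y$.

The following is a local form of the sufficiency results in [15] and [17].

**PROPOSITION 5.** *If $\mathbf P(u)$ is strictly feasible and some optimal policy has strictly feasible recourse, then $\mathbf D(u)$ has a solution.*

*Proof.* Let $x$ be that policy. Strict feasibility gives (5.1) for $t=0$ as well, with a constant $r_0$. Take a maximizing sequence $y^k\ge0$, and put $Z_t^k=\sum_{\tau\ge t}|y_\tau^k|$. We prove by induction on $t$ that

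$$\mathbb E[Z_t^k1_{A_k}]\to0\quad\text{whenever }A_k\in\Sigma_t\text{ and }\sigma(A_k)\to0.\tag{5.2}$$

Let $x'$ be given by (5.1) for $t-1$. The function $\tilde x^k$ equal to $x'$ on $A_k$ and to $x$ elsewhere is a policy, and $c(\tilde x^k)\to\varphi(u)$. Moreover,

$$g(y^k)-\langle u,y^k\rangle\le c(\tilde x^k)-\mathbb E[r_{t-1}Z_t^k1_{A_k}].$$

Hence $\epsilon_k:=\mathbb E[r_{t-1}Z_t^k1_{A_k}]\to0$. This settles $t=1$. For $t>1$, put $\gamma_k=\sqrt{\epsilon_k}+1/k$. Then

$$\mathbb E[Z_t^k1_{A_k}]\le\epsilon_k/\gamma_k+\mathbb E\big[Z_{t-1}^k1_{\{r_{t-1}<\gamma_k\}}\big],$$

and the last term tends to zero by the induction hypothesis.

By (5.2), the bounded sequence $(y^k)$ is uniformly integrable. The Dunford–Pettis theorem gives a weakly convergent subsequence. Its limit solves $\mathbf D(u)$, since $g$ is weakly upper semicontinuous.

The converse is false in general: a linear problem with finitely many scenarios has multipliers even when no margin is left. We show that it becomes true when the data contain enough randomness.

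Let $\theta=(\theta_2,\dots,\theta_T)$ be any random sequence in standard Borel spaces. Let $\zeta_t=(\alpha_t,\beta_t,v_t)\in R\times R\times R^{n_t}$. Suppose that $\zeta_2,\dots,\zeta_T$ are bounded, have densities, and are independent of one another and of $\theta$. The vector $\zeta_1$ is a nonrandom parameter. Let $\Sigma_t$ be generated by $(\theta^t,\zeta^t)$, so that $\Sigma_1$ is trivial. Consider the problem

$$\begin{aligned}&\text{minimize}&&\mathbb E\Big[F_0(\theta,x)+\sum_tv_t\cdot x_t\Big]\\&\text{subject to}&&F_t(\theta^t,x^t)\le\alpha_t+\beta_1+\cdots+\beta_{t-1},\qquad t=1,\dots,T.\end{aligned}\tag{5.3}$$

The functions $F_0,\dots,F_T$ are finite and convex in the decisions, and for fixed decisions are Borel and bounded in $\theta$. No differentiability is assumed.

Thus $v_t$ disturbs the current costs, $\alpha_t$ the current resources, and $\beta_t$ the outlook for later resources. The disturbances may be as small as one likes.

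**THEOREM 3.** *Under these assumptions, for Lebesgue almost every $\zeta_1$ for which* (5.3) *is strictly feasible, the following are equivalent:*

(a) *the dual problem has a solution in $Y$;*

(b) *some optimal policy has strictly feasible recourse;*

(c) *every optimal policy has strictly feasible recourse.*

*Proof.* Optimal policies exist, so (c) implies (b). By Proposition 5, (b) implies (a). It remains to derive (c) from (a).

Starting from $V_T=F_0$, define

$$Q_t(\theta^t,x^{t-1};a,b,v)=\min\{v\cdot z+V_t(\theta^t,x^{t-1},z,b)\mid z\in C_t,\ F_t(\theta^t,x^{t-1},z)\le a\},$$

$$V_{t-1}(\theta^{t-1},x^{t-1},b)=\mathbb E\big[Q_t(\theta^t,x^{t-1};b+\alpha_t,b+\beta_t,v_t)\mid\theta^{t-1}\big].$$

The minimum of the empty set is $+\infty$, and the expectation is taken with a regular conditional distribution.

These functions are Borel, and they are convex and lower semicontinuous in the decisions and $a,b$ jointly. Finite minima are attained by Borel selectors. This follows by induction from compactness, Fatou's lemma and the selection theorem of [2].

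The usual principle of dynamic programming applies (cf. [16], [11]). An optimal policy almost surely attains each minimum at $(a_t,b_t,v_t)$, where

$$b_t=\beta_1+\cdots+\beta_t,\qquad a_t=\alpha_t+b_{t-1},\qquad b_0=0.$$

Wherever $Q_t$ or $V_t$ is finite, the selectors furnish a feasible continuation with that conditional cost. From now on we suppress $\theta^t$ and $x^{t-1}$.

Let $J(z)=V_t(z,b)$ if $z\in C_t$ and $F_t(z)\le a$, and let $J(z)=+\infty$ otherwise. For fixed $\theta^t$ and $x^{t-1}$, almost every $(a,b,v)$ at which $Q_t$ is finite has two properties:

(A) $Q_t(\cdot,\cdot,v)$ is finite near $(a,b)$ and differentiable there.

(B) If $z^*$ minimizes $J(z)+v\cdot z$, and $\nu$ is normal to $\operatorname{dom}J$ at $z^*$, then $z^*$ also minimizes $J(z)+(v+\gamma\nu)\cdot z$ for some $\gamma>0$.

Property (A) is the almost everywhere differentiability of convex functions. For (B) we use the theorem of [3]: if $J$ is proper and convex on $R^n$, then for almost every $v$, any minimizer $z^*$ of $J(z)+v\cdot z$ has $-v$ in the relative interior of $\partial J(z^*)$. Since $-v+\nu$ also belongs to $\partial J(z^*)$, so does $-v-\gamma\nu$ for some $\gamma>0$.

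In all variables jointly, the set where (A) fails is Borel. The set where (B) fails is the projection of a Borel set along $(z^*,\nu)$. Both are universally measurable, so Fubini's theorem applies.

For $t\ge2$, the variables $(\theta^t,\zeta^{t-1})$ determine $x^{t-1}$, and conditionally on them $(a_t,b_t,v_t)$ has a density. Thus (A) and (B) hold almost surely along any optimal policy. For $t=1$ they hold once a null set of $\zeta_1$ is excluded.

Let $y$ solve the dual, let $x$ be optimal, and put

$$\pi_t=\mathbb E\Big[\sum_{\tau>t}|y_\tau|\ \Big|\ \Sigma_t\Big].$$

We claim that, for fixed real $p,q$, almost surely

$$Q_t(a_t+p,b_t+q,v_t)\ge Q_t(a_t,b_t,v_t)-p|y_t|-q\pi_t.\tag{5.4}$$

Suppose this fails on an event $A\in\Sigma_t$ of positive probability. On $A$, switch at stage $t$ to the continuation attaining the left side. The resulting policy is feasible when the right-hand sides are perturbed by $h$, where $h$ is zero before stage $t$, equals $p1_A$ at stage $t$, and equals $q1_A$ afterwards. Its cost is less than $c(x)-\langle h,y\rangle$. This contradicts (2.1) with $\epsilon=0$.

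Taking rational $p,q$ in (5.4) and using (A), we conclude that along $x$, almost surely,

$$\partial Q_t/\partial a=-|y_t|,\qquad\partial Q_t/\partial b=-\pi_t.\tag{5.5}$$

Fix $t<T$. As $r\downarrow0$, the nonnegative quotients

$$r^{-1}\big[Q_{t+1}(a_{t+1},b_{t+1},v_{t+1})-Q_{t+1}(a_{t+1}+r,b_{t+1}+r,v_{t+1})\big]$$

increase to $|y_{t+1}|+\pi_{t+1}$. Taking conditional expectations gives, almost surely,

$$V_t(x_t,b_t+r)=V_t(x_t,b_t)-r\pi_t+o(r).\tag{5.6}$$

Fix a history up to stage $t$ at which (A), (B), (5.5) and (5.6) hold, and abbreviate $Q=Q_t(a_t,b_t,v_t)$. The margin left by a decision $z\in R^{n_t}$ is

$$\delta(z)=\sup\{r\in R\mid V_t(z,b_t-r)<\infty\}.$$

This function is concave and is nonnegative on $\operatorname{dom}J$. It is nowhere $-\infty$, since the data are bounded.

Suppose $\delta(x_t)=0$. Then $\delta$ is finite everywhere, and there is a vector $\nu$ with $\delta(z)\le-\nu\cdot(z-x_t)$ for all $z$. This $\nu$ is normal to $\operatorname{dom}J$ at $x_t$. By (B), for some $\gamma>0$,

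$$J(z)+v_t\cdot z\ge Q-\gamma\,\nu\cdot(z-x_t)\ge Q+\gamma\,\delta(z).\tag{5.7}$$

On the other hand, for small $r>0$ let $z_r$ attain $Q_t(a_t,b_t-r,v_t)$. Then $\delta(z_r)\ge r$, and by (5.5),

$$v_t\cdot z_r+V_t(z_r,b_t-r)=Q+r\pi_t+o(r).\tag{5.8}$$

The midpoint $z=\frac12(z_r+x_t)$ satisfies the constraints of stage $t$ and has $\delta(z)\ge r/2$. The joint convexity of $V_t$, together with (5.6) and (5.8), gives

$$J(z)+v_t\cdot z\le Q+o(r).$$

This contradicts (5.7) for small $r$.

Hence $\delta(x_t)>0$ almost surely. Take $r_t=\min\{1,\delta(x_t)/2\}$. The continuation attaining $V_t(x_t,b_t-r_t)$ satisfies (5.1), which proves (c).

**6. An example.** We add a recourse cost to a problem of the kind considered in [13, §5]. Let $T=2$, let $\Sigma_1$ be trivial, and let $s$ be uniform on $[0,1]$. The problem is to choose $x_1\in[0,3]$ and $x_2(s)\in[0,1]$ so as to

$$\text{minimize } x_1+\tfrac12\mathbb E\,x_2^2\quad\text{subject to}\quad 2s-x_1-x_2(s)\le u(s).\tag{6.1}$$

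Take $\|u\|_\infty<\frac12$, so that the problem is strictly feasible. Put $d(s)=2s-u(s)$ and $d^*=\operatorname{ess\,sup}d$.

Feasibility requires $x_1\ge\bar x:=d^*-1$, and the decision $\bar x$ is optimal. Let $\bar y=(d-\bar x)^+$. Then $0\le\bar y\le1$ and $\mathbb E\bar y<1$. Direct calculation shows that the duality gap of any $y\ge0$ is

$$\begin{aligned}&\mathbb E\Big[\tfrac12\big(\min\{y,1\}-\bar y\big)^2+(1-\bar y)(y-1)^++(\bar x-d)^+y\Big]\\&\qquad+\bar x\,(1-\mathbb Ey)^++(3-\bar x)(\mathbb Ey-1)^+.\end{aligned}\tag{6.2}$$

A dual solution must have mean one and agree with $\bar y$ wherever $\bar y<1$. One therefore exists exactly when $\sigma\{d=d^*\}>0$.

Along any line $u+\xi s$, the events $\{d=d^*\}$ belonging to different $\xi$ overlap in at most one point. So a solution exists for only countably many $\xi$. The sets $\{u\mid\sigma\{d=d^*\}\ge1/j\}$ are closed, and by the same observation they are nowhere dense. Attainment in this ball is thus dense, by [13], but meager and of probability zero under the perturbation of Theorem 2.

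When attainment fails, (6.2) shows that $\bar y$ is the limiting price system and that the sets $\{\bar y\le1-\gamma\}$, $\gamma>0$, are admissible. The remaining mass $\kappa=1-\mathbb E\bar y$ concentrates near the worst scenarios. For $u=0$, one has $\bar y=(2s-1)^+$ and $\kappa=\frac34$. Hence the exceptional set in (1.4) cannot be omitted.

The rate (4.3) is also exact. For continuous $u$, choose $\gamma>0$ so that $A=\{0<\bar y<1-\gamma\}$ has positive probability. Add $\sqrt\epsilon\,1_A$ to $\bar y$, and place the mass still missing on scenarios where $d$ is sufficiently close to $d^*$. For small $\epsilon$, the gap (6.2) is then at most $\epsilon$.

Finally, the $n_1+1$ coefficients that Corollary 1 assigns to a second-stage constraint cannot be reduced to $n_1$. Given any bounded measurable $e:[0,1]\to R^{n_1}$, take $C_1=[-1,1]^{n_1}$ and $C_2=[0,1]$, and consider

$$\text{minimize }\mathbb E\big[x_2-\tfrac12x_1\cdot e\big]\quad\text{subject to}\quad x_1\cdot e(s)-x_2(s)\le\xi\cdot e(s).$$

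For every $\xi\in C_1$ this problem is strictly feasible. The policy $x_1=\xi$, $x_2=0$ has the same value as each dual element $y$ with $0\le y\le1$ and $\mathbb E[ye]=\frac12\mathbb Ee$. There are infinitely many such $y$, so none of these dual problems is almost well posed.
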